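# Inverse participation ratio and extension of eigenvectors in directed random graphs with independent rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts explicit formulas for the inverse participation ratio (IPR) of right eigenvectors at the spectral boundary and at the outlier of weighted directed random graphs with fixed mean degree $c$. We prove these formulas and their sharp thresholds, and we extend them to moments of every real order $q>2$. We assume that outdegrees and weights $J$ have all moments finite and that edges choose their heads independently, so that indegrees are Poisson or mixed Poisson. The finite limits and upper bounds exclude eigenvalues that resonate with a directed cycle. Our main estimate reaches into the bulk of the spectrum: the $q$-th moments of the eigenvectors are bounded in probability, simultaneously for all nonresonant eigenvalues with $|\lambda|\ge(c\langle|J|^q\rangle)^{1/q}+\epsilon$. It follows that a diverging IPR need not signal localization. For centered Gaussian weights and $2.08\le c\le3$, the IPR at the boundary diverges, yet no set of $o(n)$ nodes carries a positive share of the norm.

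***Introduction.*** Linearized models of neural circuits, food webs and information networks are governed by sparse matrices without symmetry. The right eigenvectors of such a matrix tell us which nodes take part in each dynamical mode. The IPR is the usual measure of how unevenly a mode is spread.

Metz and Neri [1] computed the IPR of weighted directed random graphs at the outlier and at the boundary of the spectrum. They found that it diverges below a critical mean degree that depends only on the weights, and they interpreted this as a localization transition. Their calculation starts from a distributional equation obtained with the cavity method [2]. A proof needs two further facts: the components of an actual eigenvector must obey this equation, and their fourth moment must converge. The second does not follow from the first, since one component of size $n^{1/4}$ changes the IPR without changing the limit law.

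At fixed mean degree, Bordenave, Coste and Nadakuditi [3] and Coste and Stephan [4] analyzed outliers rigorously, and [4] gives the weak limit of the components of outlier eigenvectors in unweighted block models. Those methods need a spectral gap. Coste and Zhu [5] located the spectral boundary of unweighted directed Erdős–Rényi graphs. Alt and Timhadjelt [6] proved delocalization of bulk and boundary eigenvectors up to factors $n^{\epsilon}$, when the mean degree grows at least like a power of $\log n$. We know of no earlier proof that the IPR of these eigenvectors is bounded at fixed mean degree.

Here we treat graphs with independent rows whose outdegrees and weights have all moments finite. We prove the distributional equation for each eigenvector near or beyond the boundary. Away from resonances with cycles, we bound the moment of any order $q$ outside an explicit disc. When this disc is smaller than the spectrum, the bound covers bulk eigenvalues, which [1] does not treat. The two results together give the formulas of [1] and their analogues for all $q>2$.

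Several ideas come from earlier work. Our volume argument is inspired by the entropy method of Backhausz and Szegedy [7]. Removing rows to gain independence follows Rudelson and Vershynin [8], and we use the sparsity of short cycles as in [9]. The limit laws belong to the theory of smoothing transforms [10]. The main new ingredient is a decoupling inequality for all eigenvectors at once (Lemma S4).

***Model set-up.*** Each node $i\in\{1,\dots,n\}$ emits $K_i$ edges. An edge $e$ has a real weight $J_e$ and a head $h(e)$, which equals $j$ with probability $\omega_j$. All these variables are independent, and

$$A_{ij}=\sum_{e:\,i\to j}J_e. \tag{1}$$

Brackets denote expectations. Throughout the paper we assume the following.

- The $K_i$ are copies of a variable $K$ with all moments finite and mean $c>1$.
- The $J_e$ are copies of a variable $J$ with all moments finite and $\langle J^2\rangle>0$.
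- The laws of $K$ and $J$ do not depend on $n$. The probability vector $\omega$ is deterministic, and $\sup_n n^{-1}\sum_j(n\omega_j)^p<\infty$ for every $p\geq1$.

Uniform $\omega$ gives asymptotically Poisson indegrees. Other choices give mixed Poisson laws, such as the exponential law used in [1]. Node $i$ has a loop or a repeated edge with probability at most $c\omega_i+\langle K^2\rangle\sum_j\omega_j^2$, so the graph is simple with probability bounded below. Our results therefore also hold conditionally on simplicity. The graph is then uniform given its degrees, as in [1].

We write $\|v\|_q^q=n^{-1}\sum_i|v_i|^q$ and $\mu_v=n^{-1}\sum_i\delta_{v_i}$. The right eigenvector $R=R(\lambda)$ is normalized by $\|R\|_2=1$. If the eigenspace has dimension greater than one, $R$ denotes the eigenvector that begins with the longest run of zeros, which is unique up to a phase. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

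***Spectrum of large matrices $A$.*** Set

$$r_q=(c\langle|J|^q\rangle)^{1/q},\qquad \lambda_{\rm isol}=c\langle J\rangle,\qquad c_{\rm gap}=\frac{\langle J^2\rangle}{\langle J\rangle^2},\qquad c_{\rm ext}=\exp\Big\langle\frac{J^2}{\langle J^2\rangle}\log\frac{J^2}{\langle J^2\rangle}\Big\rangle .$$

The predicted boundary of the spectrum is the circle $|\lambda|=r_2$, and $\lambda_{\rm isol}$ lies outside it when $c>c_{\rm gap}$. The function $q\mapsto(r_q/r_2)^q$ is convex, with slope $\frac12\log(c_{\rm ext}/c)$ at $q=2$. Hence $r_q<r_2$ for some $q>2$ exactly when $c>c_{\rm ext}$.

Our theorems apply to whichever eigenvalues lie in the stated regions. The next result gives conditions under which such eigenvalues exist.

**Proposition 1.** (a) *If $c>c_{\rm gap}$, every neighborhood of $\lambda_{\rm isol}$ contains an eigenvalue w.h.p.*

(b) *Suppose that $c>c_{\rm ext}$, $\omega$ is uniform, $\mathbb P(K=0)>0$, and $J$ has no atoms. Then every open disc centered on the circle $|\lambda|=r_2$ contains an eigenvalue w.h.p.*

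Taken in isolation, a directed cycle of length $\ell$ has as eigenvalues the $\ell$-th roots of the product of its weights. We call these numbers *cycle roots*. A point is *resonant* if it lies within $1/\log n$ of a cycle root.

Resonances are rare. For fixed $r>r_q$, the expected number of cycle roots of modulus at least $r$ is bounded. If $J$ has no atoms, or if $|J|$ is constant, then w.h.p. no point of modulus $r+o(1)$ is resonant (Sec. S2).

***Distribution of the eigenvector components.*** For a law $\mu$ on $\mathbb C$, let $T_z\mu$ be the law of $z^{-1}\sum_{k=1}^KJ_kX_k$, where the $X_k$ have law $\mu$ and all variables are independent. The cavity equation of [1, 2] is $\mu=T_\lambda\mu$. We metrize weak convergence by $d(\mu,\nu)=\inf\mathbb E\min(1,|X-X'|)$, the infimum being over couplings of $\mu$ and $\nu$.

**Theorem 1.** *For every $\delta>0$ there is $\epsilon>0$ such that, w.h.p., every eigenvalue with $r_2-\epsilon\le|\lambda|\le1/\delta$ satisfies $d(\mu_R,T_\lambda\mu_R)\le\delta$.*

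To describe the solutions, take a Galton–Watson tree with offspring law $K$ and independent edge weights distributed as $J$. Let $J_x$ be the product of the weights from the root to the node $x$, and let $|x|$ be its depth. Define the martingales

$$W_l=r_2^{-2l}\sum_{|x|=l}J_x^2,\qquad U_l=\lambda_{\rm isol}^{-l}\sum_{|x|=l}J_x. \tag{2}$$

The first is nonnegative and has a limit $W$. For $c>c_{\rm gap}$ the second is bounded in $L^2$ and has a limit $U$. Finally, let $\mathcal N_\psi$ be a centered complex Gaussian variable, independent of $W$, with $\langle|\mathcal N_\psi|^2\rangle=1$ and $\langle\mathcal N_\psi^2\rangle=\psi$.

***Inverse participation ratios of all orders.*** Let $\mathcal I_q(\lambda)=\|R(\lambda)\|_q^q$. The IPR is $\mathcal I_4$.

**Theorem 2.** *Let $q>2$ and $r>r_q$. For every $\delta>0$ there is $C<\infty$ such that, for all large $n$, with probability at least $1-\delta$,*

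$$\mathcal I_q(\lambda)\le C\quad\text{for every nonresonant eigenvalue with }|\lambda|\ge r. \tag{3}$$

Since $\mathcal I_q\ge1$, this bound has the optimal order. The conditions $r_q<r_2$ and $r_q<|\lambda_{\rm isol}|$ say that $c$ exceeds, respectively,

$$c_{\rm b}(q)=\left(\frac{\langle|J|^q\rangle}{\langle J^2\rangle^{q/2}}\right)^{2/(q-2)},\qquad c_{\rm isol}(q)=\left(\frac{\langle|J|^q\rangle}{|\langle J\rangle|^q}\right)^{1/(q-1)}. \tag{4}$$

Fix any sequence $\epsilon_n\to0$. An eigenvalue is a *boundary eigenvalue* if $\big||\lambda|-r_2\big|\le\epsilon_n$, and an *outlier* if $|\lambda-\lambda_{\rm isol}|\le\epsilon_n$.

**Theorem 3.** *Let $q>2$. The following limits hold in probability, uniformly over the eigenvalues concerned.*

(a) *If $c\le c_{\rm b}(q)$, then $\mathcal I_q(\lambda)\to\infty$ for boundary eigenvalues. If $c>c_{\rm b}(q)$, then for nonresonant boundary eigenvalues, with $\psi=n^{-1}\sum_iR_i^2$,*

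$$d\big(\mu_R,\operatorname{law}(\sqrt W\mathcal N_\psi)\big)\to0,\qquad \mathcal I_q(\lambda)-\langle W^{q/2}\rangle\langle|\mathcal N_\psi|^q\rangle\to0,\qquad \psi\operatorname{Im}\lambda\to0. \tag{5}$$

(b) *Let $c>c_{\rm gap}$. If $c\le c_{\rm isol}(q)$, then $\mathcal I_q(\lambda)\to\infty$ for outliers. If $c>c_{\rm isol}(q)$, then for nonresonant outliers and a suitable phase of $R$,*

$$\mu_R\to\operatorname{law}\big(U/\langle U^2\rangle^{1/2}\big),\qquad \mathcal I_q(\lambda)\to\frac{\langle|U|^q\rangle}{\langle U^2\rangle^{q/2}}. \tag{6}$$

For $q=4$ the limits are explicit. Put $\beta_\ell=\langle K(K-1)\cdots(K-\ell)\rangle$. Squaring the recursion $W=r_2^{-2}\sum_kJ_k^2W^{(k)}$ gives $\langle W^2\rangle$, and (5) becomes

$$\mathcal I_4(\lambda)=\frac{(2+|\psi|^2)\,\beta_1}{c\,\big(c-\langle J^4\rangle/\langle J^2\rangle^2\big)}+o(1). \tag{7}$$

Real eigenvalues have $|\psi|=1$, and $\psi\to0$ away from the real axis. These are the two cases of Eq. (9) in [1]. Formula (7) also covers complex eigenvalues that approach the axis.

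At the outlier, write $u_k=\langle U^k\rangle$ and $\kappa_k=\lambda_{\rm isol}^k-c\langle J^k\rangle$. The recursion for $U$ gives

$$\begin{aligned}
\kappa_2u_2&=\beta_1\langle J\rangle^2,\qquad \kappa_3u_3=3\beta_1\langle J\rangle\langle J^2\rangle u_2+\beta_2\langle J\rangle^3,\\
\kappa_4u_4&=4\beta_1\langle J\rangle\langle J^3\rangle u_3+3\beta_1\langle J^2\rangle^2u_2^2+6\beta_2\langle J\rangle^2\langle J^2\rangle u_2+\beta_3\langle J\rangle^4 .
\end{aligned}$$

The limit $u_4/u_2^2$ is Eq. (10) in [1].

***Divergence without localization.*** By Hölder's inequality, every set $S$ of nodes satisfies

$$\frac1n\sum_{i\in S}|R_i|^2\le\mathcal I_q^{2/q}\,\Big(\frac{|S|}{n}\Big)^{1-2/q}. \tag{8}$$

As $q\downarrow2$, the thresholds (4) tend to $c_{\rm ext}$ and $c_{\rm gap}$. Theorem 2 with $q$ close to $2$ therefore gives the following.

**Corollary.** *Consider nonresonant boundary eigenvalues with $c>c_{\rm ext}$, or nonresonant outliers with $c>c_{\rm gap}$. If $s_n=o(n)$, the left side of (8) tends to zero in probability, uniformly over these eigenvalues and over all sets with $|S|\le s_n$.*

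Thus nonresonant outlier eigenvectors are extended whenever there is a gap, even when their IPR diverges. At the boundary the same happens for $c_{\rm ext}<c\le c_{\rm b}(4)$. For centered Gaussian weights, $c_{\rm b}(4)=3$ and $c_{\rm ext}=e^{2-\gamma_E}/2\approx2.074$, where $\gamma_E$ is Euler's constant.

***Conclusions.*** For directed graphs with independent rows and finite moments, the predicted IPR is attained by every nonresonant eigenvector at the boundary or the outlier. The transition found in [1] is the case $q=4$ of the family (4), all of whose members are independent of the degree distribution.

We have not treated general indegree laws or degrees with infinite moments. The limiting value of $\mathcal I_q$ inside the spectrum, and its behavior in the part of the bulk where $|\lambda|\le r_q$, are also not determined here.

# Supplemental material

## S1. INTRODUCTION

Section S2 collects estimates on the graph. Sections S3, S4 and S5 prove Theorems 1, 2 and 3, and Sec. S6 proves Proposition 1.

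Constants $C$ do not depend on $n$ and may change from line to line, and $n$ is always large. Paths, cycles and walks are directed sequences of edges. Only walks may revisit nodes. Connectedness ignores directions. We write $\operatorname{tr}=n^{-1}\operatorname{Tr}$.

## S2. SUBGRAPH COUNTS

Let $F$ be a directed multigraph with node set $V$ and edge set $E$. Summing over the positions of its nodes gives

$$\mathbb E\sum_{\text{embeddings of }F}\ \prod_{e\in E}|J_e|^{m_e}\le\prod_{x\in V}\Big(\langle K^{d^{\rm out}_x}\rangle\sum_j\omega_j^{d^{\rm in}_x}\Big)\prod_{e\in E}\langle|J|^{m_e}\rangle\le C^{|V|+|E|}n^{|V|-|E|}. \tag{S1}$$

Here $C$ depends only on the model, the largest degree of $F$ and the largest exponent $m_e\ge0$.

Fix $q$ and $\rho>r_q$, and set $\theta=(r_q/\rho)^q<1$. Let $w(e)=|J_e|/\rho$, and extend $w$ multiplicatively to walks. Define

$$Z_L(j)=\sum_{\gamma}w(\gamma)^q,$$

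where $\gamma$ runs over paths of length $L$ ending at $j$. In particular $Z_0=1$. The first bound in (S1) yields

$$\mathbb E\|Z_L\|_1\le\theta^L,\qquad \mathbb E\sum_{\text{cycles }\mathcal C}|\mathcal C|\,w(\mathcal C)^q\le\frac{\theta}{1-\theta}. \tag{S2}$$

The second estimate bounds the expected number of cycle roots of modulus at least $\rho$.

Similarly, for $r>r_q$, the expected number of cycle roots with modulus within $\epsilon$ of $r$ is at most
$$\sum_\ell c^\ell\,\mathbb P\big(\big||J_1\cdots J_\ell|^{1/\ell}-r\big|\le\epsilon\big).$$
The terms are bounded by $(r_q/(r-\epsilon))^{q\ell}$. If $J$ has no atoms, the sum tends to zero with $\epsilon$ by dominated convergence. If $|J|$ is constant, every cycle root has modulus $|J|<r_q$. This proves the claims about resonances in the main text.

**Lemma S1.** (i) *For $L\le\log^2n$ we have $\mathbb E\|Z_L\|_2^2\le C^{L+1}$. The same holds with $w\equiv1$.*

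(ii) *If $L=o(\log n)$, then w.h.p. no connected subgraph with at most $L$ edges has more edges than nodes.*

(iii) *For fixed $l,m\ge0$, $\operatorname{tr}[(A^l)^*A^m]\to\delta_{lm}r_2^{2l}$ in probability.*

*Proof.* (i) Take two paths with the same endpoint and read the second backwards. It consists of stretches along the first path and excursions away from it. If $g$ excursions return to the first path, the union has $|V|-|E|=1-g$, and there is at most one further excursion. Each excursion is specified by its starting time, length and landing node. Hence there are at most $(L+2)^{3g+3}$ shapes, all with degrees at most four. Apply (S1) and sum over $g$.

(ii) A minimal such subgraph has $|E|=|V|+1$ and degrees at most four, and it consists of at most three unbranched segments. There are at most $C^L$ oriented shapes, so (S1) bounds the probability by $C^L/n$.

(iii) The trace is a sum over pairs of walks with the same two endpoints. If their union is a tree, both walks are the same path. By (S1), the other pairs contribute $O(1/n)$ in absolute expectation. It remains to consider $n^{-1}\sum_\gamma\prod_{e\in\gamma}J_e^2$ over paths of length $l$. Its mean tends to $r_2^{2l}$. Its variance is $O(1/n)$, since disjoint paths use independent rows and intersecting pairs are controlled by (S1). ∎

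## S3. DERIVATION OF THE DISTRIBUTIONAL EQUATION

Fix $z$ with $|z|\ge r_2$ and put $Y=1-A/z$. We show that approximate null vectors of $Y$ that violate the cavity equation occupy an exponentially small volume. A single such vector would generate a much larger volume.

Coupling term by term gives

$$d(T_z\mu,T_z\nu)\le C_0\,d(\mu,\nu),\qquad d(T_z\mu,T_\lambda\mu)\le c\langle|J|\rangle\,|z^{-1}-\lambda^{-1}|\int|x|\,d\mu, \tag{S3}$$

where $C_0=c(1+\langle|J|\rangle/r_2)$.

### A. The regularized determinant

**Lemma S2.** *For fixed $\eta\in(0,1)$, w.h.p. $\operatorname{tr}\log(Y^*Y+\eta^2)\le2\eta\log(1/\eta)+4\eta$.*

*Proof.* Put $B=A/z$, $Y_t=1-tB$ and $\Lambda(t)=\operatorname{tr}\log(Y_t^*Y_t+\eta^2)$. Define
$$P=\eta^2(Y_t^*Y_t+\eta^2)^{-1},\qquad G=(Y_t^*Y_t+\eta^2)^{-1}Y_t^*,\qquad Q=\sum_{l<L}(tB)^l.$$
Then $\Lambda'(t)=-2\operatorname{Re}\operatorname{tr}GB$. The operator norms of $P$, $G$ and $Y_tP$ are at most $1$, $1/(2\eta)$ and $\eta/2$.

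From $1=Y_tQ+(tB)^L$ and $GY_t=1-P$ we get
$$\operatorname{tr}GB=\operatorname{tr}QB-\operatorname{tr}PQB+\operatorname{tr}G(tB)^LB,\qquad P=QY_tP+(tB)^LP.$$
Write $|N|^2=\operatorname{tr}N^*N$. For fixed $L$, Lemma S1(iii) gives, uniformly in $t$,
$$\operatorname{tr}QB=o(1),\qquad |Q|^2,\ |QB|^2\le\frac1{1-t^2}+o(1),\qquad |(tB)^L|,\ |(tB)^LB|\le t^L+o(1).$$
Choose $L$ large and apply the Cauchy–Schwarz inequality. W.h.p. this gives $|\Lambda'(t)|\le\eta/(1-t^2)+\eta$ on $[0,1-\eta^2]$. On the remaining interval, $|\Lambda'|\le|B|/\eta\le2/\eta$. Integrate, starting from $\Lambda(0)\le\eta^2$. ∎

### B. The expected volume

For $\tau>0$ let $\phi(x)=(\pi\tau^2\eta^2)^{-1}e^{-|x|^2/(\tau\eta)^2}$, a probability density on $\mathbb C$. Define
$$\mathcal B=\{u\in\mathbb C^n:\|u\|_2\le2,\ d(\mu_u,T_z\mu_u)\ge\delta/2\},\qquad \mathcal V=\int_{\mathcal B}\prod_i\phi((Yu)_i)\,du.$$

**Lemma S3.** *There are $\kappa,\delta'>0$, depending only on $\delta$ and the model, such that $\mathbb E\mathcal V\le e^{-\kappa n}$ for any fixed $\tau,\eta$ with $\tau\eta\le\delta'$ and all large $n$.*

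*Proof.* Choose $\delta'$ with $3(1+C_0)\delta'<\delta/2$. Let $\nu_u=\sum_j\omega_j\delta_{u_j}$.

Suppose first that the $u_i$ are independent with a fixed law $m$. Then $\mathbb E\,d(\nu_u,m)\to0$, and changing $u_j$ changes $d(\nu_u,m)$ by at most $\omega_j$. The same holds for $\mu_u$ with $1/n$ in place of $\omega_j$. Since $\sum_j\omega_j^2=O(1/n)$, McDiarmid's inequality gives, for large $n$,

$$\mathbb P\big(d(\mu_u,m)>\delta'\text{ or }d(\nu_u,m)>\delta'\big)\le2e^{-3\kappa n}, \tag{S4}$$

with $\kappa>0$ independent of $m$. Set $\alpha=\min(\delta',\kappa/5)$.

The rows of $A$ are independent, so
$$\mathbb E\prod_i\phi((Yu)_i)=\prod_i(\phi*T_z\nu_u)(u_i).$$
For $u\in\mathcal B$ the first absolute moment of $\nu_u$ is bounded, so $\nu_u$ lies in a fixed compact set. Split this set into finitely many cells, independently of $n$, each with a reference point $\nu_0$. As $\phi$ is bounded and Lipschitz, we can require that within each cell
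$$d(\nu,\nu_0)\le\delta',\qquad \sup|\phi*T_z\nu-\phi*T_z\nu_0|\le\alpha^2/\pi.$$
It follows that
$$e^{-\alpha|x|^2}(\phi*T_z\nu)(x)\le(\phi*T_z\nu_0)(x)+\frac{\alpha^2}{\pi}e^{-\alpha|x|^2}=:(1+\alpha)m(x).$$
Here $m$ is a probability density with $d(m,T_z\nu_0)\le\tau\eta+\alpha\le2\delta'$.

On $\mathcal B$ we have $\sum_i|u_i|^2\le4n$. A cell therefore contributes to $\mathbb E\mathcal V$ at most $e^{5\alpha n}$ times the $m^{\otimes n}$-probability that $u\in\mathcal B$ and $\nu_u$ lies in the cell.

This event is contained in the event in (S4). Indeed, if both distances there are at most $\delta'$, then $\mu_u$ is within $3\delta'$ of both $\nu_0$ and $T_z\nu_0$, and (S3) gives $d(\mu_u,T_z\mu_u)<\delta/2$. Each cell thus contributes at most $2e^{-2\kappa n}$. ∎

### C. Proof of Theorem 1

Let $\|v\|_2=1$ and $\|Yv\|_2\le\xi$. Symmetrize in $g\mapsto-g$ and insert the factor $e^{-n\|g\|_2^2/\tau^2}\le1$. This gives

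$$\int_{\|g\|_2\le2\tau}\prod_i\phi\big((Y(v+g))_i\big)\,dg\ \ge\ \frac34\,e^{-n\xi^2/(\tau\eta)^2}\det(Y^*Y+\eta^2)^{-1}. \tag{S5}$$

The factor $3/4$ comes from Markov's inequality, because the resulting Gaussian law of $g$ has covariance $\tau^2\eta^2(Y^*Y+\eta^2)^{-1}\le\tau^2$.

We may assume $\delta<\min(1,1/r_2)$. Choose the parameters in the following order.

1. Take $\tau$ with $2\tau(1+C_0)\le\delta/4$.
2. Take $\eta$ so that $\tau\eta\le\delta'$ and the bound in Lemma S2 is at most $\kappa/4$.
3. Take $\xi$ with $\xi^2/(\tau\eta)^2\le\kappa/4$.
4. Take $\epsilon>0$ and a finite set of points $z$ with $|z|\ge r_2$, such that every $\lambda$ with $r_2-\epsilon\le|\lambda|\le1/\delta$ has a point $z$ in the set with $|1-\lambda/z|\le\xi$ and $c\langle|J|\rangle|z^{-1}-\lambda^{-1}|\le\delta/4$.

Suppose that an eigenvalue in this annulus has $d(\mu_R,T_\lambda\mu_R)>\delta$. For the corresponding $z$ we have $\|YR\|_2\le\xi$. By (S3), the ball $\|u-R\|_2\le2\tau$ lies in $\mathcal B$. On the event of Lemma S2, (S5) then gives $\mathcal V\ge\frac34e^{-\kappa n/2}$. By Lemma S3 and Markov's inequality, this has vanishing probability for each of the finitely many $z$. ∎

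## S4. UNIFORM BOUND ON THE EIGENVECTOR MOMENTS

We prove Theorem 2 for an exponent $q_0>2$ and a radius $r>r_{q_0}$. Choose $q\in(q_0,2q_0)$ and $\rho$ with $r_q<\rho<r$. Use the notation of Sec. S2 and set $\sigma=\rho/r<1$.

For $1<p<2$ and $L\le\log^2n$, Hölder's inequality, (S2) and Lemma S1(i) give

$$\mathbb E\|Z_L\|_p^p\le\theta^{(2-p)L}C^{(p-1)(L+1)}. \tag{S6}$$

Fix $p$ so close to $1$ that this bound decays geometrically in $L$ and $s:=pq<2q_0$. Then fix $a$ with $\max(2,s/2)<a<q_0$.

Given a vector $v$ and a node $j$, consider the numbers $w(e)|v_{h(e)}|$ over the edges leaving $j$. Choose an edge $e_j$ attaining the maximum and call it *dominant*. Let $b_j=b_j(v)$ be the sum over the other edges.

For $b_j$ to be large, two edges must both contribute large terms. This will let us control the $b_j$ by the lower norm $\|v\|_a$.

### A. Decoupling from a set of rows

**Lemma S4.** *For every fixed set $S$ of $k\ge1$ nodes,*

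$$\mathbb E\Big[\max_\lambda\prod_{j\in S}\Big(\frac{b_j(R(\lambda))}{\|R(\lambda)\|_a}\Big)^{s}\ \Big|\ \text{edges leaving }S^c\Big]\le n^{10}C^k, \tag{S7}$$

*where the maximum is over all eigenvalues.*

*Proof.* For $0\le t<n$ and $z\in\mathbb C$ define
$$V_t(z)=\{u:\ u_1=\dots=u_t=0,\ \ ((A-z)u)_i=0\text{ for }i\notin S\}.$$
These spaces are determined by the conditioning. If $R(\lambda)$ begins with exactly $t$ zeros, then $R(\lambda)\in V_t(\lambda)$. The $k$ omitted equations cut $V_t(\lambda)$ down to a line, so $\dim V_t(\lambda)\le k+1$.

*Step 1: a small family of subspaces.* Fix $t$. Write $V_t(z)=\ker N(z)$ with $N$ affine in $z$, and let $\Pi(z)$ be the orthogonal projection onto this space. Take a finite set of points whose projections differ pairwise by more than $1/n$ in some entry. For small $\eta$, the matrices $\eta(N^*N+\eta)^{-1}$ at these points are separated in the same way.

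The real and imaginary parts of their entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n$ in $(\operatorname{Re}z,\operatorname{Im}z)$, with a common positive denominator. Compare each with every multiple of $1/(2n)$ in $[-1,1]$. This produces $O(n^3)$ polynomials whose signs distinguish our points. By Warren's theorem [11], $m$ real polynomials of degree at most $D$ in two variables have $O(m^2D^2)$ sign patterns. So there are $O(n^8)$ points.

For each $t$, take a maximal separated set among the $z$ with $\dim V_t(z)\le k+1$. We obtain at most $n^{10}$ subspaces of dimension at most $k+1$. For each $v=R(\lambda)/\|R(\lambda)\|_a$, its projection $u$ onto one of them satisfies $|u_i-v_i|\le\|v\|_1\le1$ for all $i$. In particular $\|u\|_a\le2$.

*Step 2: replacing a supremum by an average.* The sum $b_j$ is at most $K_j$ times the geometric mean of the two largest terms. Hence
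$$b_j(v)^s\le F_j(u):=K_j^s\sum_{e\ne e'}\Big[w(e)w(e')(1+|u_{h(e)}|)(1+|u_{h(e')}|)\Big]^{s/2},$$
where $e$ and $e'$ leave $j$. The function $\log(1+|\zeta|)$ is subharmonic. So $\Phi=\prod_{j\in S}F_j$ is a nonnegative combination of exponentials of plurisubharmonic functions, and is itself plurisubharmonic.

Let $\mathcal K$ be the $\|\cdot\|_a$-unit ball of one of our subspaces. It is invariant under multiplication by phases. For $u\in2\mathcal K$, the submean inequality and the inclusion $u+\mathcal K\subset3\mathcal K$ give
$$\Phi(u)\le\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}\Phi(u+g)\,dg\le\frac{9^{k+1}}{\operatorname{vol}(3\mathcal K)}\int_{3\mathcal K}\Phi(g)\,dg.$$
For fixed $g\in3\mathcal K$ the variables $F_j(g)$, $j\in S$, are independent, and
$$\mathbb EF_j(g)\le C\Big(\sum_h\omega_h(1+|g_h|)^{s/2}\Big)^2\le C.$$
The last step is Hölder's inequality, using $s/2<a$ and the moment bounds on $n\omega$. Take expectations and sum over the subspaces. ∎

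### B. Contribution of the nondominant edges

**Lemma S5.** *W.h.p. the following holds. For every $v=R(\lambda)$ there is a set $X_0$ of at most $\log^{11}n$ nodes such that, for all $L\le\log^2n$,*

$$\frac1n\sum_{j\notin X_0}Z_L(j)\,b_j^q\le C(L+1)\|Z_L\|_p\|v\|_a^q. \tag{S8}$$

*Proof.* Rescale so that $\|v\|_a=1$. Let $m=\lceil\log^6n\rceil$. For each $L$ there are deterministic sets $\mathcal R_1,\dots,\mathcal R_m$ with this property: for every sequence of $L+1$ distinct nodes, at least $m/(4(L+1))$ of the sets contain its last node and none of the others.

To see this, take independent random sets of density $1/(L+1)$. Each succeeds with probability at least $1/(e(L+1))$. Chernoff's bound gives a failure probability $e^{-\Omega(\log^4n)}$ per sequence, and there are $e^{O(\log^3n)}$ sequences.

For one of these sets $\mathcal R$ and $j\in\mathcal R$, let $Z^{\mathcal R}(j)$ be the part of $Z_L(j)$ from paths whose other nodes avoid $\mathcal R$. Set $Z^{\mathcal R}(j)=0$ for $j\notin\mathcal R$. Then

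$$Z_L(j)\le\frac{4(L+1)}m\sum_{\mathcal R}Z^{\mathcal R}(j). \tag{S9}$$

Condition on the edges leaving $\mathcal R^c$. This fixes $Z^{\mathcal R}$ and $\Sigma:=\sum_jZ^{\mathcal R}(j)^p\le n\|Z_L\|_p^p$. Summing (S7) over subsets of $\mathcal R$ gives, conditionally,
$$\mathbb E\max_\lambda\max_{|S|=k}\prod_{j\in S}Z^{\mathcal R}(j)^pb_j^s\le n^{10}\frac{(C\Sigma)^k}{k!}\le n^{10}\Big(\frac{eC\Sigma}k\Big)^k.$$
So, except with probability $n^{10}e^{-k}$, the $k$-th largest of the numbers $Z^{\mathcal R}(j)^pb_j^s$ is at most $e^2C\Sigma/k$ for every eigenvalue. By a union bound, w.h.p. this holds for all $k\ge\log^2n$, all $L$ and all $\mathcal R$.

For each pair $(L,\mathcal R)$, put into $X_0$ the nodes with the $\lceil\log^2n\rceil$ largest values. Then
$$\sum_{j\notin X_0}Z^{\mathcal R}(j)b_j^q\le\sum_{k=1}^n(C\Sigma/k)^{1/p}\le Cn\|Z_L\|_p.$$
Combine this with (S9). ∎

### C. Expansion along the dominant edges

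All moments of $K$ are finite, so there is a deterministic $\Delta=n^{o(1)}$ that w.h.p. bounds all outdegrees. Choose integers $L_0$ with
$$\log\Delta+(\log\log n)^2\ll L_0\ll\log n.$$
By (S2), (S6), Lemma S1 and Markov's inequality, with probability at least $1-\delta$ the conclusion of Lemma S5 and the following properties all hold. From now on $C$ may depend on $\delta$.

1. Each node has at most $\Delta$ outgoing edges, and their values of $w$ sum to at most $n$.
2. $\sum_{\mathcal C}|\mathcal C|w(\mathcal C)^q\le\log\log n$.
3. No connected subgraph with at most $3L_0$ edges has more edges than nodes.
4. At most $n^{2/3}$ paths of length at most $L_0$ end at any given node.
5. $\sum_{L\le\log^2n}(L+1)\|Z_L\|_p\le C$ and $\sum_{L>\log^2n}\|Z_L\|_1\le n^{-2q}$.

The rest of the argument is deterministic. Let $v=R(\lambda)$, with $\lambda$ nonresonant and $|\lambda|\ge r$.

Call a cycle *heavy* if $w(\mathcal C)>1$. By properties 2 and 3, heavy cycles are disjoint and have at most $\log\log n$ nodes in total. Let $H$ be the set of these nodes and let $X=X_0\cup H$. Define
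$$y_i=\max\{w(\gamma)b_j:\ \gamma\text{ is a path from }i\text{ to some }j\notin X\},$$
with $y_i=0$ if there is no such path. Property 1 gives $b_j\le n^2\|v\|_a$. Hence (S8) and property 5 yield

$$\|y\|_q^q\le\frac1n\sum_{L\ge0}\sum_{j\notin X}Z_L(j)b_j^q\le C\|v\|_a^q. \tag{S10}$$

It remains to compare $v$ with $y$.

*Local inequalities.* The eigenvalue equation gives

$$|v_j|\le\sigma w(e_j)|v_{h(e_j)}|+b_j\quad(j\notin X),\qquad |v_j|\le\sum_{e\text{ leaving }j}\sigma w(e)|v_{h(e)}|\quad(j\in X\setminus H). \tag{S11}$$

If $j$ has no outgoing edge, then $v_j=0$.

Now let $j$ lie on a heavy cycle of length $\ell$. Iterate the eigenvalue equation once around the cycle and move the returning term to the left. The coefficient of $v_j$ becomes $\prod_\zeta(1-\zeta/\lambda)$, where $\zeta$ runs over the roots of that cycle. We have $|\zeta|\le\rho\log\log n$ and $|\lambda-\zeta|\ge1/\log n$, so each factor has modulus at least $\log^{-2}n$. With $M=(\log n)^{2\log\log n}$ we obtain

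$$|v_j|\le M\sum_\gamma\sigma^{|\gamma|}w(\gamma)|v_{\operatorname{end}(\gamma)}|\qquad(j\in H). \tag{S12}$$

Here $\gamma$ follows the cycle from $j$ for fewer than $\ell$ steps and then takes an edge outside the cycle. We call such a walk a *cycle move*.

Iterating (S11) and (S12) produces walks in a pruned graph, which keeps all edges leaving $X$ and only the dominant edge elsewhere. Each walk is produced at most once.

*The weight of a walk.* Two cycle moves must start more than $L_0$ steps apart. Otherwise the cycle or cycles involved, together with the connecting piece, would violate property 3. So a walk $\gamma$ of length $L$ contains $m(\gamma)\le1+L/L_0$ cycle moves.

Loop erasure splits $\gamma$ into cycles and a path $\gamma'$ with the same endpoints. Every step along a heavy cycle belongs to a cycle move, and each move makes less than one full turn. So at most $m(\gamma)$ of the erased cycles are heavy. Each has weight at most $M$, whence
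$$w(\gamma)\le M^{m(\gamma)}w(\gamma').$$

*The number of walks.* In the pruned graph, a node reachable from $i$ lies on a chain of dominant edges that starts at $i$ or at the head of an edge leaving $X$. So at most $(1+|X|\Delta)(L_0+1)$ nodes are reachable in at most $L_0$ steps.

At most two walks of a given length $L\le L_0$ join two given nodes. Indeed, by property 3 the union of three such walks would contain at most one undirected cycle. If that cycle is directed, the length determines the walk. Otherwise all the walks are paths, and there are at most two.

Cutting into blocks of length $L_0$, we find at most $B_0^{1+L/L_0}$ walks of length $L$ from $i$, where $B_0=2(1+|X|\Delta)(L_0+1)$.

*Summation.* Set $B=B_0M^2$, so that $\log B=o(L_0)$. For fixed large $n$, the terms still unexpanded after $t$ rounds sum to at most
$$\max_j|v_j|\,\max_{\text{paths }\gamma'}w(\gamma')\sum_{L\ge t}\sigma^LB^{1+L/L_0},$$
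which tends to zero as $t\to\infty$. Therefore every node satisfies
$$|v_i|\le y_i\sum_{L\ge0}\sigma^LB^{1+L/L_0}\le CB\,y_i.$$

Suppose that $i$ cannot reach $X$ within $L_0$ steps. Then there is at most one walk of each length $L\le L_0$, and it has no cycle move. In this case
$$|v_i|\le y_i\Big(\frac1{1-\sigma}+\sum_{L>L_0}(\sigma B^{2/L_0})^L\Big)\le Cy_i.$$
By property 4, this covers all but $n^{3/4}$ nodes. Apply Hölder's inequality on the remaining nodes, and use $B=n^{o(1)}$ and (S10):
$$\|v\|_{q_0}\le C\Big(1+Bn^{-\frac14(1/q_0-1/q)}\Big)\|y\|_q\le C\|v\|_a.$$

Finally, $2<a<q_0$ and $\|v\|_2=1$, so $\|v\|_a\le\|v\|_{q_0}^{\vartheta}$ for some $\vartheta<1$. Hence $\|v\|_{q_0}\le C$, which proves Theorem 2. ∎

### D. The forced equation

Section S6 needs a variant. Assume that $J$ has no atoms. Fix $z$ with $|z|\ge r$ and a deterministic vector $g$ with $|g_i|\le1$. Given the graph, $\det(z-A)$ is a nonzero polynomial in the weights, so $z-A$ is almost surely invertible. Also, $z$ is w.h.p. nonresonant. For $v=(z-A)^{-1}g$ we claim that

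$$\|v\|_{q_0}/(\|v\|_2+1)\quad\text{is tight.} \tag{S13}$$

Lemmas S4 and S5 apply to $v$. Indeed, $v$ lies in the space of all $u$ for which $(z-A)u$ is proportional to $g$ outside $S$. This space is determined by the rows outside $S$, and its dimension is at most $k+1$.

In the expansion, a walk may now stop at any node $j$, also during a cycle move, with terminal factor $b_j1_{j\notin X}+1/r$. Define $y$ with this factor. Since $\sum_L\|Z_L\|_1\le C$, the same argument gives $\|v\|_{q_0}\le C(\|v\|_a+1)$. Interpolation yields (S13).

## S5. CALCULATION OF THE INVERSE PARTICIPATION RATIOS

In subsections A and B, the law $\mu$ solves $\mu=T_z\mu$. We assume that a variable $X$ with law $\mu$ has $\langle|X|^2\rangle=1$ and $\langle|X|^q\rangle<\infty$. Write $m=\langle X\rangle$ and $\psi=\langle X^2\rangle$. Iterating the equation gives

$$X\overset{d}{=}z^{-l}\sum_{|x|=l}J_xX_x, \tag{S14}$$

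where the $X_x$ are independent copies of $X$, independent of the tree.

### A. Fixed points at the boundary

**Lemma S6.** *If $|z|=r_2$, then $r_q<r_2$, $\psi\operatorname{Im}z=0$, and $\mu$ is the law of $\sqrt W\mathcal N_\psi$.*

*Proof.* Taking moments gives $zm=c\langle J\rangle m$ and $|z|^2=r_2^2+\beta_1\langle J\rangle^2|m|^2$. Since $c>1$, we have $\beta_1>0$, and so $m=0$. Then $z^2\psi=r_2^2\psi$, which forces $\psi=0$ unless $z$ is real.

Given the tree, the right side of (S14) has second absolute moment $W_l$. By Jensen's inequality, $\langle W_l^{q/2}\rangle\le\langle|X|^q\rangle$. Hence $\langle W\rangle=1$ and $\langle W^{q/2}\rangle<\infty$.

In the recursion $W=r_2^{-2}\sum_kJ_k^2W^{(k)}$, two terms are positive with positive probability. Strict superadditivity of $t^{q/2}$ gives $\langle W^{q/2}\rangle>(r_q/r_2)^q\langle W^{q/2}\rangle$. Thus $r_q<r_2$.

The variable $(r_2/z)\mathcal N_\psi$ has the same law as $\mathcal N_\psi$. The recursion for $W$ then shows that the law $\nu$ of $\sqrt W\mathcal N_\psi$ is also fixed by $T_z$. It has the same moments as $\mu$ up to order two. With $t=\min(q,3)$, the characteristic functions therefore satisfy
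$$\varepsilon:=\sup_{\xi\ne0}\frac{|\hat\mu(\xi)-\hat\nu(\xi)|}{|\xi|^t}<\infty.$$
Applying $T_z$ and comparing the products factor by factor gives $\varepsilon\le(r_t/r_2)^t\varepsilon$. By convexity $r_t<r_2$, so $\mu=\nu$. ∎

### B. Fixed points at the outlier

**Lemma S7.** *If $z=\lambda_{\rm isol}$ and $|z|>r_2$, then $r_q<|z|$ and $\mu$ is the law of $mU$, with $|m|^2\langle U^2\rangle=1$.*

*Proof.* The right side of (S14) differs from $mU_l$ by a variable with second absolute moment at most $(r_2/|z|)^{2l}$. This identifies $\mu$ and shows that $\langle|U|^q\rangle<\infty$.

Write $U-1=\sum_xz^{-|x|}J_x(U_1^{(x)}-1)$, where $U_1^{(x)}$ is computed in the subtree rooted at $x$. In breadth-first order the terms $d_x$ are martingale differences. Burkholder's inequality $\mathbb E(\sum d_x^2)^{q/2}\le C\,\mathbb E|\sum d_x|^q$ gives
$$\langle|U_1-1|^q\rangle\sum_{l\ge0}(r_q/|z|)^{ql}=\mathbb E\sum_x|d_x|^q\le C\langle|U-1|^q\rangle<\infty.$$
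So either $r_q<|z|$ or $U_1\equiv1$. In the second case $K$ and $J$ are constant, and $r_q=c^{1/q}|J|<|z|$ again. ∎

### C. Proof of Theorem 3

By Theorem 1 there is $\delta_n\to0$ such that, w.h.p., $d(\mu_R,T_\lambda\mu_R)\le\delta_n$ for all the eigenvalues concerned.

Suppose first that $c$ is at or below the relevant threshold in (4), and that divergence fails. For infinitely many $n$ we can then pick a realization and an eigenvalue satisfying the bound above and $\mathcal I_q\le C$. Along a subsequence, $\lambda\to z$ and $\mu_R\to\mu$. The limit has a finite $q$-th moment, and its second absolute moment is one because $q>2$. By (S3) it is fixed by $T_z$. Lemma S6 or S7 gives $r_q<|z|$, a contradiction.

Now suppose that $c$ exceeds the threshold. It then exceeds the threshold for some $q'>q$. By Theorem 2, with probability arbitrarily close to one, $\mathcal I_{q'}\le C$ for all the nonresonant eigenvalues concerned.

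If a claimed limit failed, we could pick realizations and eigenvalues that satisfy both bounds and violate the limit by a fixed amount. Along a subsequence, $\lambda\to z$ and $\mu_R$ converges to a fixed point of $T_z$, together with all moments of order at most $q$. Lemma S6 or S7 identifies this fixed point and gives (5) or (6) along the subsequence, a contradiction. ∎

## S6. EXISTENCE OF THE EIGENVALUES

### A. The outlier

We use the characteristic polynomial method of [12]. Let $D(\zeta)=\det(1-A/\zeta)$ for $|\zeta|>r_2$, and put $x=\lambda_{\rm isol}/\zeta$.

Write $A=\lambda_{\rm isol}\mathbf 1\omega^T+\bar A$. The rows of $\bar A$ are independent and centered. Their covariance satisfies $\Gamma\le r_2^2\Omega+\beta_1\langle J\rangle^2\omega\omega^T$, where $\Omega=\operatorname{diag}(\omega)$.

By multilinearity $D=\sum_ID_I$, where $D_I$ takes the rows in $I$ from $-\bar A/\zeta$ and the other rows from $1-x\mathbf 1\omega^T$. The $D_I$ are orthogonal in $L^2$. For $|I|=k$, a Schur complement gives
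$$D_I=(1-x\,\omega(I^c))\det(-\bar A_IN/\zeta).$$
Here $\omega(I)=\sum_{i\in I}\omega_i$, and $\bar A_I$ consists of the rows in $I$. The $n\times k$ matrix $N$ is the identity on the rows in $I$, and each of its other rows equals $x\omega_I^T/(1-x\,\omega(I^c))$.

Independence of the rows gives $\mathbb E|\det\bar A_IN|^2=k!\det(N^*\Gamma N)$. Since $\omega\omega^T\le\Omega$ has rank one, this is at most $Ck!\,r_2^{2k}\det(N^*\Omega N)$. The last matrix is diagonal plus rank one. Evaluating its determinant gives

$$\mathbb E|D_I|^2\le C\,k!\Big(\prod_{i\in I}\omega_i\Big)\Big(\frac{r_2}{|\zeta|}\Big)^{2k}\Big(|1-x|^2+k\max_j\omega_j\Big). \tag{S15}$$

By continuity this also holds when $x\,\omega(I^c)=1$.

We have $k!\sum_{|I|=k}\prod_{i\in I}\omega_i\le1$ and $\max_j\omega_j\to0$. So $D$ is tight as an analytic function on $\{|\zeta|>r_2\}\cup\{\infty\}$. No limit vanishes identically, because $D(\infty)=1$. If $c>c_{\rm gap}$, then (S15) also gives $D(\lambda_{\rm isol})\to0$. Hurwitz's theorem proves Proposition 1(a).

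We record one more consequence of (S15). If $D'$ is obtained by resampling a uniformly chosen row, then

$$\mathbb E|D'(\zeta)-D(\zeta)|^2=\frac2n\sum_I|I|\,\mathbb E|D_I|^2=O(1/n). \tag{S16}$$

### B. The resolvent inside the circle

Assume the hypotheses of Proposition 1(b). Let $p_0=\mathbb P(K=0)$ and let $\mathcal O$ be the set of nodes without outgoing edges.

A *filling* picks $i$ uniformly from $\mathcal O$ and replaces row $i$ by a fresh row $\mathbf a$, producing a matrix $A'$. Compare the law of $(A',i)$ with that of the model together with an independent uniform index. The relative density is $np_0/|\mathcal O|$, which tends to one. So these laws differ by $o(1)$ in total variation.

Fix $q>2$ and $z$ with $r_q<|z|<r_2$. Let $G=(z-A)^{-1}$, and let $\chi(A)$ be the average of $\min(1,|G_{ji}|)$ over $i\in\mathcal O$ and all $j$.

**Lemma S8.** $\alpha:=\lim_{\epsilon\to0}\limsup_n\mathbb P(\chi\le\epsilon)=0$.

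*Proof.* Put $g_j=(-1)^j$ and $v=Gg$. Let $\bar v$ be the mean of the components, and let $\varsigma=\|v-\bar v\mathbf 1\|_2$. On $\mathcal O$ we have $v_j=\pm1/z$, and w.h.p. each sign occurs at least $np_0/3$ times. So $|\bar v|+1\le C\varsigma$. By (S13), $(\|v\|_q+1)/\varsigma$ is tight.

Suppose $\alpha>0$. Along a subsequence choose $\epsilon'_n\to0$ with $\mathbb P(\chi\le\epsilon'_n)\to\alpha$. Work on this event and perform a filling. With $\mathbf e_i$ the $i$-th basis vector,
$$G'=G+\frac{G\mathbf e_i\,\mathbf aG}{1-\mathbf aG\mathbf e_i},\qquad v'=v+\frac{\mathbf av}{1-\mathbf aG\mathbf e_i}\,G\mathbf e_i.$$

The new heads are uniform, so $\mathbf aG\mathbf e_i\to0$ in probability. For the same reason the first formula gives $\chi(A')\to0$ in probability. Thus, for some $\epsilon''_n\to0$, we have $\chi(A')\le\epsilon''_n$ w.h.p. on our event.

The second formula shows that $(v'-v)/\varsigma$ tends to zero outside $o(n)$ coordinates. Both $\|v\|_q/\varsigma$ and $\|v'\|_q/\varsigma'$ are tight, so Hölder's inequality gives $\|v'-v\|_2=o(\varsigma+\varsigma')$. Hence $\varsigma'/\varsigma\to1$ and $(\bar v'-\bar v)/\varsigma\to0$. The equation in row $i$ now yields
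$$\xi:=\frac{v'_i-\bar v'}{\varsigma'}=\frac{\mathbf av+g_i-z\bar v}{z\varsigma}+o(1).$$

Given $(A,i)$, the variance of $\mathbf av$ is at least $r_2^2\varsigma^2$. The last fraction therefore has conditional second absolute moment at least $r_2^2/|z|^2$, and its conditional $q$-th moment is tight. It follows that
$$\lim_{t\to\infty}\liminf_n\mathbb E\big[\min(|\xi|^2,t);\ \chi(A')\le\epsilon''_n\big]\ge\alpha\,r_2^2/|z|^2>\alpha.$$
But $i$ is asymptotically uniform given $A'$, and $|v'_j-\bar v'|^2/\varsigma'^2$ has average one over $j$. So the left side is at most $\alpha$, a contradiction. ∎

### C. Eigenvalues at the boundary

Let $\mathcal D$ be a small open disc centered on the circle, and choose $z\in\mathcal D$ as in subsection B. Take concentric discs $\mathcal D_1\Subset\mathcal D_2\Subset\cdots\subset\mathcal D$ with $z\in\mathcal D_1$.

Perform a fixed number $m$ of fillings, inserting the edges one at a time. The number of inserted edges is tight. Suppose that the $t$-th edge goes from $i$ to $j$ and has weight $J_t$. It multiplies $\det(1-A/\zeta)$ by $1-J_tf_t(\zeta)$, where $f_t$ is the $(j,i)$ entry of the resolvent just before the insertion. The weight $J_t$ is independent of $f_t$.

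*The functions $f_t$ are small outside the circle.* By (S16) and $p_0>0$, a filling changes $D$ by $o(1)$ there. Limits of $D$ have isolated zeros. Hence, for $\zeta$ uniform in $\mathcal D\cap\{|\zeta|>r_2\}$,
$$1-D'/D=\sum_eJ_eG_{h(e)i}(\zeta)\to0$$
in probability, where $e$ runs over the new edges. The weights are independent and have no atoms, so each $G_{h(e)i}(\zeta)$ tends to zero. The rank-one formula for a partly filled row then gives $f_t(\zeta)\to0$.

*Some $f_t$ is not small at $z$.* Fix $\delta>0$. By Lemma S8, choose $\epsilon$ with $\mathbb P(\chi\le2\epsilon)<\delta$ for large $n$. With probability at least $1-2\delta-o(1)$, at least half of the fillings start from a matrix with $\chi>2\epsilon$. Each of these begins with an edge satisfying $|f_t(z)|>\epsilon$ with conditional probability at least $\epsilon(1-p_0)$. For large $m$, therefore, with probability at least $1-3\delta$ some $t$ satisfies

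$$\sup_{\mathcal D_t}|f_t|>\epsilon. \tag{S17}$$

*Such an edge creates an eigenvalue.* Consider any sequence of meromorphic functions that satisfies (S17) and tends to zero in measure on $\mathcal D\cap\{|\zeta|>r_2\}$. We claim that the probability over $J$ that the function omits the value $1/J$ on $\mathcal D_{t+1}$ tends to zero.

Otherwise, since $J$ has no atoms, each function in a subsequence omits three values whose spherical distances are bounded below. By Montel's theorem this subsequence is a normal family. Every limit vanishes on a set of positive measure, hence identically. This contradicts (S17).

So w.h.p., whenever (S17) holds, the determinant has a zero in $\mathcal D_{t+1}$ just after the $t$-th insertion. Take the last such $t$. All later functions $f_{t'}$ are bounded on $\mathcal D_{t+1}$, so this zero survives the remaining insertions.

The final matrix has the law of $A$ up to $o(1)$ in total variation, and $\delta$ is arbitrary. This proves Proposition 1(b). ∎
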